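# Evolving the Generating Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen showed that a vector space can be evolved in Valiant's model by mutating along any fixed generating set. When the target moves and mutants are scarce, the choice of this set can change the long-run loss by a factor close to the dimension. We prove that evolution makes this choice by itself, and nearly optimally. The generators belong to the genotype and mutate blindly. Selection compares one mutant with its parent, on the current target only. We allow any Mahalanobis loss, any distribution of conditions, any initial basis, and any reversible Markov environment with nonnegative spectrum and polynomial relaxation time. In polynomial time, the average loss comes within a polylogarithmic factor of an explicit spectral quantity of the environment. No fixed mutator beats this quantity by more than a constant factor per mutant, even if it was designed for the environment. In Gaussian environments, no evolutionary algorithm does. The mechanism is an identity: the average force of myopic selection on the generators is half the gradient of the long-run loss. If the environment varies in modules, the generators converge to those modules.

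**Keywords:** Evolvability, generating set, lag load, modularity.

## 1 Introduction

Can selection, which sees only the present, prepare a lineage for its future? The variation that an organism offers to selection depends on how its genes map to its traits, and this map is inherited. A long-standing hypothesis is that the map comes to reflect the way environments change, so that targets never met before are reached quickly (Wagner and Altenberg, 1996; Watson and Szathmáry, 2016). The difficulty is that selection cannot reward a benefit that has not yet occurred.

Nock and Nielsen (2017) take this "Evo-Devo" question as their motivation and express it in the model of L. Valiant (2009). An organism is a linear combination of generators, and a mutation adds a multiple of one generator. They prove that any generating set suffices to reach the target. Their set is fixed, however, so the question that motivated them stays open. We let the generators mutate too.

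> **Main result.** For Mahalanobis losses in reversible environments, blind mutation and myopic selection turn any initial basis, in polynomial time, into one that tracks the environment as well as the best fixed mutator, up to logarithmic factors.

For example, take a space of dimension $n$. Suppose that in each generation, with probability $\rho\le 1/n$, the target is redrawn uniformly from the unit sphere of an unknown $k$-dimensional subspace, with $k\ge2$. No past target ever returns. With one mutant per generation, any fixed mutator chosen without knowing the subspace has average loss $\Omega(n\rho)$. Our process reaches $\tilde O(k\rho)$. Its mutator knows nothing about the environment, and every mutation is exactly as likely as its inverse.

§2 reviews earlier work and §3 defines the model. §4 states the main theorem and the steps of its proof. §5 gives the lower bounds, §6 treats modularity, and §7 treats agnostic and stable evolution. §8 concludes. All proofs are in the Appendix.

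## 2 Related work and comparison

| | (A) | (B) | (C) | here |
|---|:-:|:-:|:-:|:-:|
| Directions of variation evolve | no | yes | no | yes |
| Polynomial-time guarantee | yes | no | no | yes |
| Nearly matching lower bound in each environment | no | no | no | yes |
| Non-quadratic losses | yes | yes | no | no |
| Adversarial target motion | yes | no | no | no |

*Table 1. (A) Nock and Nielsen (2017). (B) The simulation studies cited below. (C) Chevin (2013).*

In Valiant's model, simple mutators for real-valued linear models are due to P. Valiant (2014), Angelino and Kanade (2014), and Nock and Nielsen (2017). We borrow P. Valiant's wide-scale mutation sizes. Kanade, Valiant and Vaughan (2010) introduced drifting targets. They bound the drift that a process can resist, but the process does not learn the structure of the drift. General simulations can write a learning algorithm into the mutator (Feldman, 2008; P. Valiant, 2014). They do not tell us whether selection alone improves a blind mutator.

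In biology, much of the evidence comes from simulations (Kashtan and Alon, 2005; Parter, Kashtan and Alon, 2008; Kouvaris et al., 2015; Kounios et al., 2016). Four works are especially close in spirit.

- Draghi and Wagner (2008) let the directions of two developmental vectors evolve in the plane.
- Kashtan et al. (2009) solve a linear model with alternating modular goals and a cost on connections.
- Pavlicev, Cheverud and Wagner (2011) analyse a locus that modifies the correlation between two traits.
- Watson et al. (2014) observe that selection on regulatory connections acts like Hebbian learning.

The idea that short-term selection on the map can improve long-term adaptation comes from this literature. Chevin (2013) computes the long-run loss, or *lag load*, for a given genetic covariance matrix. We know of no earlier proof, in arbitrary dimension, that a blind process reaches a nearly optimal lag load in polynomial time.

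> **Algorithm 1.** $\mathsf{Evol\text{-}Basis}(B_0,c_0)$
>
> For $j=0,1,\dots$
>
> **Step $j$.1.** Draw one mutant of $(B_j,c_j)$, of either type with probability $1/2$.
> - *Dosage.* Pick $i$ with probability proportional to $1/i$. Add $s$ to the $i$-th coefficient, where $s$ has a random sign and $|s|$ is log-uniform on $[\zeta,1/\zeta]$.
> - *Rewiring.* Pick $X\in\mathcal M$ and $\theta\in\{-\gamma,\gamma\}$ uniformly. The mutant is $\big(B_je^{\theta X},\ e^{-(1-\kappa)\theta X}c_j\big)$.
>
> **Step $j$.2.** Draw a tolerance $\mathsf{tol}$ uniformly in $[0,\tau]$.
>
> **Step $j$.3.** Keep the mutant if its estimated loss on the target $t_j$ exceeds the parent's by less than $\mathsf{tol}$. Otherwise keep the parent.

## 3 Evolvability model

**Representations —** Let $\mathbb H$ be a space of dimension $n\ge2$ of functions from a set of conditions to $\mathbb R^d$. A genotype is a pair $(B,c)$, where $B=(b_1,\dots,b_n)$ is a basis of $\mathbb H$ and $c\in\mathbb R^n$. It encodes the organism $f=Bc=\sum_ic_ib_i$. Expression may be slightly noisy: on each condition the organism acts as $B(c+\sigma\xi)$, with $\xi$ uniform in $\{-1,1\}^n$.

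**Performances —** A distribution $\mathcal D$ on conditions and a positive definite matrix $M$ define the inner product $\langle f,g\rangle=\mathbb E_{x\sim\mathcal D}[f(x)^\top Mg(x)]$. The mutator knows neither of them. Performance is minus the expected Mahalanobis loss
$$\mathrm{Loss}_t(B,c)=\|Bc-t\|^2+\sigma^2\sum_i\|b_i\|^2 .$$

**Environments —** The target in generation $j$ is $t_j=t(\omega_j)\in\mathbb H$. Here $(\omega_j)$ is a stationary Markov chain on an arbitrary state space, with transition operator $Q$. The lineage neither influences nor anticipates this chain. The *load* in generation $j$ is $\mathrm{Loss}_{t_j}(B_j,c_j)$.

**Mutations —** Let $\mathcal A$ be an orthonormal basis of the antisymmetric $n\times n$ matrices, for the Frobenius inner product. Let $\mathcal S$ be one of the symmetric matrices of trace zero. Rewirings in $\mathcal A$ rotate generators into one another, and those in $\mathcal S$ shear them. A rewiring changes $f$ into $Be^{\kappa\theta X}c$. Thus $\kappa$ is the fraction of the rewiring that reaches the phenotype, and the rest is buffered.

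Given a large number $\beta$, set $\gamma=\beta^{-3}$ and $\zeta=\beta^{-6}$. We analyse two versions of Algorithm 1 together. The size parameter $N$ is introduced in Definition 1.

| version | $\mathcal M$ | $\kappa$ | $\tau$ | $\sigma$ | initial basis |
|---|:-:|:-:|:-:|:-:|:-:|
| plain | $\mathcal A$ | $1$ | $\beta^{-1}$ | $0$ | orthonormal |
| general | $\mathcal A\cup\mathcal S$ | $\beta^{-1}$ | $\beta^{-2}$ | $N^{-3}$ | arbitrary |

**Selection —** The mutant survives when it is beneficial or neutral in Valiant's sense. Our tolerance is random, unlike that of Nock and Nielsen. The survival probability therefore decreases continuously with the harm done, as in the smooth selection rules of Feldman (2009).

Estimated loss differences may carry arbitrary errors of size at most $\zeta$. Polynomial samples give this accuracy when the generators are bounded (Appendix B.7). We use real arithmetic.

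## 4 Evolvability of generating sets

**Definition 1.** The *reversible setting* (**R**) of size $N\ge n$ consists of three assumptions.

1. The Gram matrix of $B_0$ has its eigenvalues in $[N^{-2},N^2]$, and $\|B_0c_0\|\le N$.
2. The chain is reversible, and the spectrum of $Q$ on functions of mean zero lies in $[0,1-1/N]$.
3. $\mathbb E\exp(\|t_0\|/N)\le2$.

The spectrum is nonnegative for every lazy reversible chain, and for every reversible continuous-time process observed once per generation. So (**R**) covers targets redrawn from an arbitrary light-tailed law, Ornstein–Uhlenbeck drift, and sums of independent components that change on different time scales.

For a positive semidefinite operator $S$, let $\mathrm{tail}_r(S)$ be the sum of its eigenvalues after the $r$ largest have been removed.

**Definition 2.** Let $\Gamma_a=\mathbb E[(t_a-t_0)(t_a-t_0)^\top]$, written in an orthonormal basis of $\mathbb H$. The *frontier* of the environment is
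$$\mathsf F=\max_{1\le a\le n}\ \mathrm{tail}_{a-1}(\Gamma_a).$$

While the target makes $a$ moves, a lineage can respond in at most $a-1$ directions. The frontier measures the motion that remains unanswered.

For an interval $J$ of generations, write $\mathrm{Av}[Y]=|J|^{-1}\sum_{j\in J}\mathbb E\,Y_j$.

**Theorem 1** (evolvability of generating sets, concise statement). *There are absolute constants $C$ and $N_0$ with the following property. Assume (**R**) with $N\ge N_0$, and run either version of Algorithm 1 with $\beta=N^C$. Then, on every interval $J\subseteq[0,2^N]$ of at least $\beta^6$ generations,*
$$\mathrm{Av}[\mathrm{Loss}]\ \le\ O(\log^3n\,\log N)\cdot\mathsf F+\frac1N .$$

Any additive accuracy $\epsilon$ is obtained by taking $N\ge1/\epsilon$. Three arguments prove the theorem. To state them, rescale $B$ so that its Gram matrix $G$ has determinant one. Write its polar decomposition as $B=UG^{1/2}$ and put $\delta=\|G-I\|$, in operator norm. The symbol $P$ denotes a power of $N$ whose exponent does not depend on $C$.

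**Definition 3.** Let $\Lambda=2\ln(1/\zeta)$, $A=2\Lambda\sum_{i\le n}1/i$, and $w_i=1/(Ai)$. For an orthonormal basis $U=(v_1,\dots,v_n)$, the *long-run load* is
$$V(U)=\sum_{i=1}^nv_i^\top D_iv_i,\qquad D_i=\sum_{a\ge1}w_i(1-w_i)^{a-1}\,\Gamma_a .$$
The *myopic gradient* along a matrix $X$ is
$$g_X=\frac{d}{d\theta}\Big|_{\theta=0}\|Be^{\theta X}c-t\|^2=2\langle Bc-t,\,BXc\rangle .$$

We write $\partial_Xh(U)$ for the derivative of $h(Ue^{\theta X})$ at $\theta=0$. Selection responds to $g_X$, which depends only on the current organism and target. In contrast, $V$ depends on the law of the environment at all time lags. The first argument connects the two.

In the next two statements the process is stopped if it leaves a polynomially large region. Within our time horizon, this has probability at most $e^{-N^2/2}$ (Lemma 11).

**Lemma 2** (myopic selection follows the long-run gradient). *Under the assumptions of Theorem 1,*
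$$\mathrm{Av}\big[\|Bc-t\|^2\big]=\mathrm{Av}[V(U)]+O(P/\beta).$$
*Moreover, for every $X\in\mathcal A$ and every $\beta$-Lipschitz function $W$ of $U$ with $|W|\le1$,*
$$\mathrm{Av}\Big[W(U)\big(g_X-\tfrac12\partial_XV(U)\big)\Big]=O(P/\beta).$$

So the generating set performs a noisy gradient descent on $V$. This function is not convex. The second argument shows that nearly neutral rewirings keep the process away from its saddle points.

**Definition 4.** Let $\nu=N^{-8}$. An orthonormal basis $U$ is *settled* if $|\partial_XV(U)|\le\nu$ and $\partial_X^2V(U)\ge-\nu$ for every antisymmetric $X$ of Frobenius norm one.

**Theorem 3.** *Under the assumptions of Theorem 1, the expected fraction of $J$ on which $\delta>\nu$ or $U$ is not settled is at most $P\beta^{-1/5}$.*

The matrices $D_i$ need not commute, and we do not claim that settled bases minimise $V$. The third argument shows that all of them are good.

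**Lemma 4.** *Let $L=\lfloor\log_2n\rfloor$. Every settled $U$ satisfies*
$$V(U)\le4(L+1)(1+112AL)\,\mathsf F+n^2\nu .$$

(Proofs in Appendix B.)

## 5 The frontier cannot be crossed

Call a mutator *fixed with $p$ mutants* if, in each generation, it proposes $p$ vectors, and the organism either stays put or adds one of them. The sequence of proposals may have any law, provided it is independent of the environment's trajectory. In particular, it may be tailored to $\mathcal D$ and to the law of the environment. The permissible mutators of Nock and Nielsen are fixed, with $p$ equal to twice the number of generators.

**Theorem 5.** *Assume (**R**). For any non-anticipating selection rule and any $j\ge n$, the following hold.*

1. *Every fixed mutator with $p$ mutants has $\mathbb E\|f_j-t_j\|^2\ge\mathsf F/(2p)$.*
2. *If the targets are rotated by a uniformly random orthogonal map, independent of the proposals, then it has $\mathbb E\|f_j-t_j\|^2\ge\operatorname{tr}\Gamma_n/(8p)$.*
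3. *Suppose that $\omega$ consists of finitely many independent Gaussian autoregressive processes of order one, and that $t(\cdot)$ is linear. Consider any algorithm that selects its next genotype among $p\ge2$ candidates, computed in any way from the current genotype and independent coins. It has $\mathbb E\|f_j-t_j\|^2\ge\mathsf F/(8\lceil\log_2p\rceil)$.*

(Proof in Appendix C.) Algorithm 1 uses one mutant per generation. By part 1, it competes in each environment with the best fixed mutator that has the same supply of mutants. By part 3, in Gaussian environments it also competes with mutators that simulate arbitrary learning algorithms. Part 2 is a form of the cost of complexity of Orr (2000). Part 3 rests on the limited rate at which selection transmits information, an idea that goes back to Kimura (1961).

In the example of §1, $\Gamma_a$ has rank $k$ and trace $2(1-(1-\rho)^a)$. Hence $\mathsf F\le2k\rho$, whereas $\operatorname{tr}\Gamma_n\ge n\rho$.

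## 6 Evolvability of modules

Let $m_1,\dots,m_r$ be unknown orthonormal elements of $\mathbb H$, which we call modules. Suppose that
$$t_j=\bar t+\sum_{k\le r}u_{k,j}\,m_k .$$
In each generation, each coefficient $u_k$ is redrawn independently with probability $\rho\in[1/N,1/2]$, from a centred law of variance $\lambda_k$. Put $\lambda_{r+1}=0$.

**Theorem 6.** *Under the assumptions of Theorem 1, suppose that $\lambda_k-\lambda_{k+1}\ge1/N$ for all $k\le r$. Then, outside an expected fraction $1/N$ of $J$,*
$$\sin\angle(b_k,m_k)\le1/N\qquad\text{for all }k\le r .$$

(Proof in Appendix D.) Each module acquires its own gene, and the more variable modules acquire the more mutable genes. This is a rigorous instance of the effect that Kashtan and Alon (2005) observed in simulations. It needs no cost on connections. In this special case $V$ is the function whose gradient flow was studied by Brockett (1991).

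## 7 Agnostic and stable evolvability

Suppose that the targets lie outside $\mathbb H$, and let $t^{\rm in}$ be the orthogonal projection of $t$ onto $\mathbb H$. Then $\|f-t\|^2=\|f-t^{\rm in}\|^2+\|t-t^{\rm in}\|^2$, and the last term cancels from every comparison. This is the reduction used by Nock and Nielsen. Theorem 1 therefore bounds the excess load, with $\mathsf F$ computed from the projected targets.

Stability is already part of Theorem 1, since the interval $J$ may lie anywhere in the first $2^N$ generations. The mutator never changes and the process never restarts.

## 8 Discussion and conclusion

**What does the learning —** Set $\kappa=0$ and use exact loss estimates. Rewirings then leave $f$ unchanged, so the sequence $(B_j)$ is independent of the environment. The mutator becomes fixed in the sense of §5, and Theorem 5(2) applies to it. The gain therefore comes from selection on the immediate phenotypic effect of rewirings.

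**Noise and buffering —** The plain version needs neither. In the general version they make the basis orthonormal for an inner product that the mutator does not know. Among bases of a given volume, expression noise is cheapest for orthogonal bases with vectors of equal length.

**Reversibility —** The coefficients of an organism record past targets, and selection tests them against the present target. Reversibility makes the correlation between past and present targets symmetric, and this makes the average force a gradient. We do not know whether Theorem 1 holds in irreversible environments.

**Limits —** We treat Mahalanobis losses, while Nock and Nielsen treat more general Bregman divergences. Our targets are random rather than adversarial. The degree of the polynomial running time is large, and we have not optimised it or the logarithmic factors.

## References

- E. Angelino and V. Kanade. Attribute-efficient evolvability of linear functions. *ITCS*, 2014.
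- R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.* 146, 1991.
- L.-M. Chevin. Genetic constraints on adaptation to a changing environment. *Evolution* 67, 2013.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- J. Draghi and G. P. Wagner. Evolution of evolvability in a developmental model. *Evolution* 62, 2008.
- V. Feldman. Evolvability from learning algorithms. *STOC*, 2008.
- V. Feldman. Robustness of evolvability. *COLT*, 2009.
- R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.
- V. Kanade, L. G. Valiant and J. Wortman Vaughan. Evolution with drifting targets. *COLT*, 2010.
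- N. Kashtan and U. Alon. Spontaneous evolution of modularity and network motifs. *PNAS* 102, 2005.
- N. Kashtan, A. Mayo, T. Kalisky and U. Alon. An analytically solvable model for rapid evolution of modular structure. *PLoS Comput. Biol.* 5, 2009.
- M. Kimura. Natural selection as the process of accumulating genetic information in adaptive evolution. *Genet. Res.* 2, 1961.
- L. Kounios et al. Resolving the paradox of evolvability with learning theory. arXiv:1612.05955, 2016.
- K. Kouvaris, J. Clune, L. Kounios, M. Brede and R. A. Watson. How evolution learns to generalise. arXiv:1508.06854, 2015.
- R. Nock and F. Nielsen. Evolving a vector space with any generating set. arXiv:1704.02708, 2017.
- H. A. Orr. Adaptation and the cost of complexity. *Evolution* 54, 2000.
- M. Parter, N. Kashtan and U. Alon. Facilitated variation: how evolution learns from past environments to generalize to new environments. *PLoS Comput. Biol.* 4, 2008.
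- M. Pavlicev, J. Cheverud and G. P. Wagner. Evolution of adaptive phenotypic variation patterns by direct selection for evolvability. *Proc. R. Soc. B* 278, 2011.
- L. G. Valiant. Evolvability. *J. ACM* 56, 2009.
- P. Valiant. Evolvability of real functions. *ACM Trans. Comput. Theory* 6, 2014.
- G. P. Wagner and L. Altenberg. Complex adaptations and the evolution of evolvability. *Evolution* 50, 1996.
- R. A. Watson and E. Szathmáry. How can evolution learn? *Trends Ecol. Evol.* 31, 2016.
- R. A. Watson, G. P. Wagner, M. Pavlicev, D. Weinreich and R. Mills. The evolution of phenotypic correlations and "developmental memory". *Evolution* 68, 2014.

---

# Appendix

**Contents.** A: Basic notations and helper lemmata. B: Proof of Theorem 1. C: Proof of Theorem 5. D: Proof of Theorem 6.

## A Basic notations and helper lemmata

For the analysis, identify $\mathbb H$ isometrically with $\mathbb R^n$. Then $B$ is a matrix and $G=B^\top B$.

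Rewirings preserve $\varsigma=|\det B|^{1/n}\in[1/N,N]$. Replacing $(B,c,\sigma)$ by $(B/\varsigma,\varsigma c,\varsigma\sigma)$ changes no loss, so we assume $\det G=1$. A dosage step then has density $1/(2\Lambda|s|)$ on $\varsigma\zeta\le|s|\le\varsigma/\zeta$. In the general version, $\sigma\in[N^{-4},N^{-2}]$.

The value of $P$ may change from line to line. Only finitely many exponents occur, and none depends on $C$. We choose $C$ large compared with all of them, and then $N_0$ large compared with $C$. In particular, $A\le\sqrt N$ and $e^{-N}\le1/\beta$. In both versions,
$$\kappa/\tau=\beta,\qquad\gamma/\tau\le1/\beta,\qquad\tau\le1/\beta,\qquad\zeta=\gamma^2 .$$

Let $\mathcal F_j$ be the history up to and including $(B_j,c_j,\omega_j)$, and write $\mathbb E_j$ for expectation given $\mathcal F_j$. The independence assumption of §3 means two things. First, $(\omega_j)$ is Markov for this filtration. Second, given $\mathcal F_j$, the outcome of generation $j$ is independent of $(\omega_k)_{k>j}$.

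Put $\Psi(B)=\operatorname{tr}G+\operatorname{tr}G^{-1}$, so that $\Psi(B_0)\le2N^5$. Let $j^\star$ be the first time at which one of the bounds
$$\Psi(B_j)\le3N^5,\qquad\|f_j\|\le N^{20},\qquad\|t_j\|\le N^3$$
fails. Before $j^\star$, the norms of $B$, $B^{-1}$, $c$ and $t$ are at most $P$. So are the derivatives of the polar factor $U(B)=BG^{-1/2}$, up to any fixed order. This follows from the formula $G^{-1/2}=\pi^{-1}\int_0^\infty(G+s)^{-1}s^{-1/2}\,ds$.

**Lemma 7.** *Let $K_a=\mathbb E[t_at_0^\top]$, and define $D_i$ for all $i\ge1$ as in Definition 3. Then:*

1. *$K_a=K_0-\Gamma_a/2$.*
2. *$\Gamma_a\preceq\Gamma_{a'}\preceq(a'/a)\Gamma_a$ for $1\le a\le a'$.*
3. *$D_k\preceq D_i\preceq(i/k)D_k$ for $k\le i$, and $D_i\preceq(1+Ai/a)\Gamma_a$ for all $a\ge1$.*
4. *With $E_\ell=D_{2^\ell}-D_{2^{\ell-1}}$, we have $E_u\preceq2^{\ell-u}E_\ell$ for $1\le u\le\ell$.*

*Proof.* Reversibility makes $K_a$ symmetric, which gives (1). By the spectral theorem,
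$$\Gamma_a=2\int(1-\lambda^a)\,d\mu(\lambda)$$
for a positive semidefinite matrix-valued measure $\mu$ on $[0,1)$. Since $1-\lambda^a$ is nondecreasing in $a$ and $(1-\lambda^a)/a$ is nonincreasing, (2) follows.

Summing the geometric series gives
$$D_i=2\int\frac{i}{i+y}\,d\mu(\lambda),\qquad y=\frac{\lambda}{A(1-\lambda)}\ge0 .$$
This proves the first half of (3). For the second half, average $\Gamma_{a'}\preceq(1+a'/a)\Gamma_a$ over a geometric variable $a'$ of mean $Ai$. Finally,
$$m\Big(\frac m{m+y}-\frac{m/2}{m/2+y}\Big)=y\cdot\frac m{m+y}\cdot\frac{m/2}{m/2+y}$$
is nondecreasing in $m$, which proves (4). ∎

The next lemma is a standard drift bound in the style of Hajek (1982).

**Lemma 8.** *Let $(Y_j)$ be adapted with $Y_0\le z$, and let $0<\eta\le b$. Suppose that for $j<j^\star$ we have $Y_{j+1}-Y_j\le b$, and that*
$$\mathbb E_j\max(Y_{j+1}-Y_j,-b)\le-\eta\quad\text{whenever }Y_j>z .$$
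*Then $\Pr(Y_{T\wedge j^\star}>z+b+r)\le(T+1)e^{-\eta r/b^2}$.*

*Proof.* Put $Z_j=\exp(\eta(Y_j-z-b)/b^2)$ and let $j<j^\star$. If $Y_j\le z$, then $Z_{j+1}\le1$. Otherwise, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_jZ_{j+1}\le Z_j$. Hence $\mathbb EZ_{T\wedge j^\star}\le T+1$, and Markov's inequality applies. ∎

## B Proof of Theorem 1

### B.1 Complete statement

Under the assumptions of Theorem 1, we prove
$$\mathrm{Av}[\mathrm{Loss}]\le4(L+1)(1+112AL)\,\mathsf F+1/N,$$
where $L=\lfloor\log_2n\rfloor$ and $A=24C\ln N\sum_{i\le n}1/i$.

### B.2 One generation

In this subsection $j<j^\star$. We drop the index $j$ and mark the next genotype with a prime. The first lemma says that, in its first two moments, $c_i$ behaves as if it were reset to its ideal value with probability $w_i$.

**Lemma 9.** *For $e\in\{1,2\}$,*
$$\mathbb E_j[(c_i')^e]=(1-w_i)\,c_i^e+w_i\langle v_i,t\rangle^e+O\big(P(\delta+1/\beta)\big).$$

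*Proof.* Let $s^*=\langle b_i,t-f\rangle/\|b_i\|^2$. A dosage step $s$ on gene $i$ changes the loss by $\Delta(s)=\|b_i\|^2(s^2-2ss^*)$. With exact estimates, it is accepted when $|s-s^*|<r$, where
$$r^2=(s^*)^2+\mathsf{tol}/\|b_i\|^2 .$$
Since $r\ge|s^*|$,
$$\int_{s^*-r}^{s^*+r}\frac{s\,ds}{2\Lambda|s|}=\frac{s^*}\Lambda,\qquad\int_{s^*-r}^{s^*+r}\frac{s^2\,ds}{2\Lambda|s|}=\frac{(s^*)^2+r^2}{2\Lambda}=\frac{(s^*)^2}\Lambda+O(P\tau).$$

Estimation errors matter only on the set $\{s:|\Delta(s)-\mathsf{tol}|\le\zeta\}$, whose length is at most $P\sqrt\zeta$. The excluded steps $|s|<\varsigma\zeta$ form a set of length at most $P\zeta$. All relevant steps satisfy $|s|\le P\le\varsigma/\zeta$. These corrections therefore change each integral by $O(P\gamma)$.

A dosage step on gene $i$ is proposed with probability $\Lambda w_i$, and a rewiring changes $c$ by $O(P\gamma)$. Hence
$$\mathbb E_j[(c_i'-c_i)^e]=w_i(s^*)^e+O(P/\beta).$$
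Finally, $\|B-U\|\le\delta$ gives $s^*=\langle v_i,t\rangle-c_i+O(P\delta)$. Expanding $(c_i')^e$ completes the proof. ∎

**Lemma 10.** *Let $h$ be a function of $B$. Suppose that for each $X\in\mathcal M$, the first three derivatives of $\theta\mapsto h(Be^{\theta X})$ are at most $P\beta$ on $[-\gamma,\gamma]$. Then*
$$\frac{4|\mathcal M|}{\gamma^2}\,\mathbb E_j[h(B')-h(B)]=\sum_{X\in\mathcal M}\Big[\partial_X^2h-\Big(\beta g_X+\frac{2\sigma^2}\tau\langle G,X\rangle\Big)\partial_Xh\Big]+O(P).$$

*Proof.* Put $\Phi=\kappa g_X+2\sigma^2\langle G,X\rangle$, so that $|\Phi|\le P$. The rewiring $(X,\pm\gamma)$ changes the loss by $\pm\gamma\Phi+O(P\gamma^2)$. Since $\gamma|\Phi|\le\tau$, it is accepted with probability
$$a_\pm=1-(\pm\gamma\Phi)_+/\tau+O(P\gamma^2/\tau).$$
Thus
$$a_+-a_-=-\gamma\Phi/\tau+O(P\gamma^2/\tau),\qquad a_++a_-=2+O(P\gamma/\tau).$$
Taylor's formula now gives
$$\sum_\pm a_\pm\big(h(Be^{\pm\gamma X})-h(B)\big)=\gamma^2\Big[\partial_X^2h-\frac\Phi\tau\,\partial_Xh+O(P\beta\gamma/\tau)\Big].$$
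Each rewiring is proposed with probability $1/(4|\mathcal M|)$, and $\beta\gamma/\tau\le1$. ∎

### B.3 Confinement and orthonormalisation

**Lemma 11.** *The event $\mathcal E=\{j^\star\le2^N+1\}$ has probability at most $e^{-N^2/2}$. If the genotype is frozen at time $j^\star$, then $\mathrm{Av}[\delta^2]\le P/\beta^2$.*

*Proof.* We bound each way of leaving the region, and then bound the average.

*The basis.* In the plain version $G=I$ at all times, so consider the general version. Rotations leave $\Psi$ unchanged. For $X\in\mathcal S$,
$$\partial_X\Psi=2\langle G-G^{-1},X\rangle=O(P\delta).$$
Let $G^\circ$ be the traceless part of $G$. Since $\operatorname{tr}G\,\operatorname{tr}G^{-1}\ge n^2$, we have $\langle G^\circ,G^{-1}\rangle\le0$. Since $\det G=1$, we have $\delta\le\lambda_{\max}(G)-\lambda_{\min}(G)\le\sqrt2\,\|G^\circ\|_F$. Therefore
$$\sum_{X\in\mathcal S}\langle G,X\rangle\,\partial_X\Psi=2\langle G^\circ,G-G^{-1}\rangle\ge\delta^2 .$$
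For $j<j^\star$, Lemma 10 yields
$$\frac{4|\mathcal M|}{\gamma^2}\,\mathbb E_j[\Psi'-\Psi]\le-2\sigma^2\beta^2\delta^2+P\beta\delta+P\le-\sigma^2\beta^2\delta^2+P.\tag{1}$$
If $\Psi>2N^5$, then $\delta\ge1/2$. So Lemma 8 applies to $\Psi$ with $z=2N^5$, $b=P\gamma$, $\eta=\gamma^2\beta^2/P$ and $r=1$. Here $\eta r/b^2\ge N^2$.

*The phenotype.* Before $j^\star$, one generation increases $\|f-t_j\|$ by at most $1$. It therefore increases $\|f\|$ by at most $3N^3$.

Suppose that $\|f\|>N^{19}$. Some index $i$ satisfies
$$\frac{\langle b_i,t-f\rangle^2}{\|b_i\|^2}\ge\frac{\|B^\top(t-f)\|^2}{\operatorname{tr}G}\ge\frac{\|t-f\|^2}{\Psi^2}.$$
With probability $w_i(\ln2)/2\ge N^{-2}$, a step between $s^*/2$ and $s^*$ is proposed on this gene. It is accepted, and it reduces $\|t-f\|$ by at least $3\|t-f\|/(8\Psi^2)\ge N^9/48$. It thus reduces $\|f\|$ by more than $N^7$. Since $3N^3-N^{-2}N^7\le-1$, Lemma 8 applies to $\|f\|$ with $z=N^{19}$, $b=N^7$, $\eta=1$ and $r=N^{16}$. Again $\eta r/b^2\ge N^2$.

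*The target.* By (**R**), $\Pr(\|t_j\|>N^3)\le2e^{-N^2}$.

Altogether, $\Pr(\mathcal E)\le4(2^N+2)e^{-N^2}\le e^{-N^2/2}$.

*The average.* Sum the expectation of (1) over those $j\in J$ with $j<j^\star$. The left side telescopes. Since $|J|\ge\gamma^{-2}$, its average is $O(P)$. This gives $\mathrm{Av}[\delta^2]\le P/\beta^2+P\Pr(\mathcal E)$. ∎

In B.4 and B.5 the genotype is frozen at $j^\star$, so it is bounded by $P$ at all times. On $\mathcal E$, Lemmas 9 and 10 and the bound $\|t_j\|\le N^3$ may fail. Each resulting error in an expectation is at most $\mathbb E[1_{\mathcal E}R]$, where $R$ is a polynomial of bounded degree in $N$, $\beta$ and the norms of polynomially many targets. By Cauchy–Schwarz and (**R**), this is at most $e^{-N}$. We omit these errors.

### B.4 Proof of Lemma 2

Let $\vec W$ be an $\mathbb R^n$-valued function of $U$, bounded by $P$ and $P\beta$-Lipschitz. We first show that
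$$\mathrm{Av}\big[c_i\langle\vec W,t\rangle\big]=\mathrm{Av}\big[\vec W^\top(K_0-\tfrac12D_i)v_i\big]+O(P/\beta),\tag{2}$$
$$\mathrm{Av}[c_i^2]=\mathrm{Av}[v_i^\top K_0v_i]+O(P/\beta).\tag{3}$$

Put $m=N^3$. Then $(1-w_i)^m$ and $(1-1/N)^m$ are at most $e^{-N}$. Discard the first $2m$ generations of $J$, at a cost of $Pm/|J|$. For each remaining $j$, put $j_0=j-2m$ and let $v$ be the $i$-th column of $U_{j_0}$.

Between times $j_0$ and $j$, the matrix $U$ moves by at most $Pm\gamma$. Throughout this period we may therefore replace $v_i$ by $v$ and $\vec W(U)$ by $\vec W(U_{j_0})$, with error $O(P/\beta)$.

Condition on $\mathcal F_{j_0}$ and on the entire trajectory $\omega$ of the environment. Lemma 9 remains valid under this conditioning, by the independence assumption. Iterating it over the last $m$ generations gives, for $e\in\{1,2\}$,
$$\mathbb E[c_{j,i}^e\mid\mathcal F_{j_0},\omega]=\sum_{a=1}^mw_i(1-w_i)^{a-1}\langle v,t_{j-a}\rangle^e+R_{j,e},$$
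where
$$\mathbb E|R_{j,e}|\le P\sum_{k=j-m}^{j-1}\big(\mathbb E\delta_k+1/\beta\big).$$
By Lemma 11, $\mathrm{Av}[\delta]\le P/\beta$. So these remainders average to $O(P/\beta)$.

For $1\le a\le m$, the Markov property gives
$$\mathbb E[t_jt_{j-a}^\top\mid\mathcal F_{j_0}]=(Q^{2m-a}\psi)(\omega_{j_0}),\qquad\psi=(Q^at)\,t^\top .$$
The function $\psi$ has mean $K_a$ and $L^2$ norm at most $P$. By the spectral gap, this conditional expectation is within $Pe^{-N}$ of $K_a$ in $L^2$. In the same way, $\mathbb E[t_{j-a}t_{j-a}^\top\mid\mathcal F_{j_0}]$ is within $Pe^{-N}$ of $K_0$.

The case $e=2$ now gives (3). For (2), multiply the case $e=1$ by $\langle\vec W(U_{j_0}),t_j\rangle$ and take expectations. Then use Lemma 7(1) in the form
$$\sum_{a\ge1}w_i(1-w_i)^{a-1}K_a=K_0-\tfrac12D_i .$$

We can now prove both claims. For the load,
$$\|Bc-t\|^2=\sum_i\big(c_i^2-2c_i\langle v_i,t\rangle\big)+\|t\|^2+O(P\delta).$$
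Apply (3), and apply (2) with $\vec W=v_i$. The terms in $K_0$ cancel, because $\sum_iv_i^\top K_0v_i=\mathbb E\|t\|^2$. What remains is $\mathrm{Av}[V]$.

For the gradient, let $X\in\mathcal A$. Since $\langle Uc,UXc\rangle=0$,
$$g_X=-2\sum_ic_i\langle(UX)_i,t\rangle+O(P\delta),$$
where $(UX)_i$ is the $i$-th column of $UX$. Apply (2) with $\vec W=W(U)(UX)_i$. Inside the average, this replaces $g_X$ by
$$-2\operatorname{tr}(X^\top U^\top K_0U)+\sum_i(UX)_i^\top D_iv_i .$$
The trace vanishes because $X$ is antisymmetric. The sum equals $\frac12\partial_XV$. ∎

### B.5 Proof of Theorem 3

That noise lets gradient descent escape saddle points is well known; see, for instance, Ge et al. (2015). We need a time-averaged form that tolerates bias, which we prove directly.

*An averaged equation.* Let $h$ be a function on the orthogonal group. Suppose that $h$ and its first derivatives are at most $P$, and that its second and third derivatives are at most $P\beta$. We claim that
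$$\mathrm{Av}\Big[\sum_{X\in\mathcal A}\Big(\partial_X^2h-\frac\beta2\,\partial_XV\,\partial_Xh\Big)\Big]=O(P).\tag{4}$$

Apply Lemma 10 to $\tilde h(B)=h(U(B))$ and average over $J$. The left side telescopes to $O(P)$.

For $X\in\mathcal S$, we have $U(Be^{\theta X})=U(B)\,U(G^{1/2}e^{\theta X})$. When $G=I$, the last factor equals $I$ for all $\theta$. Apply the mean value theorem on the segment from $I$ to $G^{1/2}$. It shows that the first two $\theta$-derivatives of this factor are $O(P\delta)$. Hence
$$\partial_X\tilde h=O(P\delta),\qquad\partial_X^2\tilde h=O(P\delta+P\beta\delta^2).$$
Also $\langle G,X\rangle=O(P\delta)$. The terms with $X\in\mathcal S$ therefore total $O(P(1+\beta^2\delta^2))$, and their average is $O(P)$ by Lemma 11.

For $X\in\mathcal A$, we have $U(Be^{\theta X})=U(B)e^{\theta X}$ and $\langle G,X\rangle=0$. Lemma 2, with $W=\partial_Xh/P$, replaces $\beta g_X$ by $\frac\beta2\partial_XV$ at a cost of $O(P)$. This proves (4).

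*First order.* Let $y=(\partial_XV)_{X\in\mathcal A}$. Taking $h=V$ in (4) gives
$$\mathrm{Av}[\|y\|^2]\le P/\beta.\tag{5}$$

*Second order.* Let $H$ be the symmetric matrix with entries $\frac12(\partial_X\partial_Y+\partial_Y\partial_X)V$, for $X,Y\in\mathcal A$. The basis $U$ is settled exactly when $\|y\|\le\nu$ and $\lambda_{\min}(H)\ge-\nu$. Commutators of the derivatives $\partial_X$ are first-order derivatives. So
$$\partial_Xy=He_X+O(P\|y\|),$$
where $e_X$ is the coordinate vector indexed by $X$.

Choose a smooth function $\phi$, supported in $[-P,0]$, that equals $1$ on $[-\sup\|H\|,-\nu]$. We can arrange that its derivatives up to order five are at most $P$. Write $\phi(H)=\int\hat\phi(s)e^{\mathrm isH}ds$. This shows that the first three derivatives of $U\mapsto\phi(H)$ are at most $P$. Put
$$z=\phi(H)\,y,\qquad h=\sqrt{1/\beta+\|z\|^2}.$$
This $h$ is admissible in (4), and
$$\partial_Xz=\phi(H)He_X+O(P\|y\|).\tag{6}$$

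The vector $z$ lies in the negative spectral subspace of $H$, and $\|z\|\le h$. Hence
$$\sum_Xy_X\,\partial_Xh=\frac{z^\top Hz}h+O(P\|y\|^2)\le P\|y\|^2 .$$
Direct differentiation gives
$$\partial_X^2h=\frac{\|\partial_Xz\|^2}h-\frac{\langle z,\partial_Xz\rangle^2}{h^3}+\frac{\langle z,\partial_X^2z\rangle}h\ \ge\ \frac{\|\partial_Xz\|^2}{\beta h^3}-P .$$
Combining these two bounds with (4) and (5), we obtain
$$\mathrm{Av}\Big[\frac1{\beta h^3}\sum_X\|\partial_Xz\|^2\Big]\le P.\tag{7}$$

Suppose that $\|y\|\le\beta^{-2/5}$ and $\lambda_{\min}(H)<-\nu$. Then $h\le P\beta^{-2/5}$, and (6) gives $\sum_X\|\partial_Xz\|^2\ge\nu^2/4$. The nonnegative quantity averaged in (7) is then at least $\beta^{1/5}/P$. So this situation has frequency at most $P\beta^{-1/5}$.

By (5), the frequency of $\|y\|>\beta^{-2/5}$ is also at most $P\beta^{-1/5}$. By Lemma 11, the frequency of $\delta>\nu$ is at most $P/\beta^2$. Since $\beta^{-2/5}\le\nu$, the theorem follows. ∎

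### B.6 Proof of Lemma 4

*Plane rotations.* Fix $k$ and a unit vector $v=\sum_i\alpha_iv_i$ with $\alpha_k=0$. Rotate the whole basis by an angle $\theta$ in the plane of $v_k$ and $v$:
$$v_k\mapsto v_k\cos\theta+v\sin\theta,\qquad v_i\mapsto v_i+\alpha_i\big((\cos\theta-1)v-v_k\sin\theta\big)\quad(i\ne k).$$
The generator of this rotation has Frobenius norm $\sqrt2$. Since $U$ is settled, the first derivative of $V$ with $v=v_i$ gives
$$|v_k^\top(D_k-D_i)v_i|\le\nu.\tag{8}$$
The second derivative gives
$$v^\top D_kv-v_k^\top D_kv_k+\sum_i\alpha_i^2\,v_k^\top D_iv_k-\sum_{i,i'}\alpha_i\alpha_{i'}\,v_{i'}^\top D_iv_i\ \ge\ -\nu.\tag{9}$$

*One dyadic block.* Let $\Pi_\ell$ be the projector onto the span of the $v_i$ with $2^\ell\le i<2^{\ell+1}$. Fix $1\le\ell\le L$ and put $m=2^\ell$. Take a unit vector $v$ in the range of $\Pi_\ell$, and an integer $k$ with $m/4<k\le m/2$.

By (8), replacing $D_i$ by $D_{\min(i,i')}$ changes the double sum in (9) by at most $m\nu$. After this replacement, the double sum equals
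$$v^\top D_mv+\sum_{l>m}\Big(\sum_{i\ge l}\alpha_iv_i\Big)^{\!\top}(D_l-D_{l-1})\Big(\sum_{i\ge l}\alpha_iv_i\Big),$$
which is at least $v^\top D_mv$. By Lemma 7(3), $D_i\preceq8D_k$ for $i$ in the block, and $D_m-D_k\succeq E_\ell$. Hence (9) gives
$$v^\top E_\ell v\le7\,v_k^\top D_kv_k+2n\nu .$$
There are at least $m/4$ admissible values of $k$. Averaging over them,
$$\|\Pi_\ell E_\ell\Pi_\ell\|\le28\cdot2^{-\ell}V_\ell+2n\nu,\qquad V_\ell=\sum_{m/4<k\le m/2}v_k^\top D_kv_k .$$
The ranges of $k$ are disjoint for different $\ell$, so $\sum_\ell V_\ell\le V$.

*Summing the blocks.* Put $\Pi_{\ge u}=\sum_{\ell\ge u}\Pi_\ell$. For $E\succeq0$ and a projector $\Pi$, we have $\|\Pi E\Pi\|=\|E^{1/2}\Pi E^{1/2}\|$, which is subadditive in $\Pi$. With Lemma 7(4), this gives for $u\ge1$
$$\|\Pi_{\ge u}E_u\Pi_{\ge u}\|\le\sum_{\ell\ge u}2^{\ell-u}\|\Pi_\ell E_\ell\Pi_\ell\|\le28\cdot2^{-u}(V+n^2\nu).$$

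Set $E_0=D_1$. By Lemma 7(3),
$$V\le2\sum_{\ell=0}^L\operatorname{tr}(\Pi_\ell D_{2^\ell})=2\sum_{u=0}^L\operatorname{tr}(\Pi_{\ge u}E_u).$$
Let $r_u=\lfloor2^u/(112L)\rfloor$, so that $r_0=0$. The ordered eigenvalues of $\Pi_{\ge u}E_u\Pi_{\ge u}$ are at most those of $E_u$. Therefore
$$\operatorname{tr}(\Pi_{\ge u}E_u)\le r_u\|\Pi_{\ge u}E_u\Pi_{\ge u}\|+\mathrm{tail}_{r_u}(E_u).$$
It follows that
$$V\le\tfrac12(V+n^2\nu)+2\sum_{u=0}^L\mathrm{tail}_{r_u}(E_u).$$
Finally, Lemma 7(3) gives $E_u\preceq D_{2^u}\preceq(1+112AL)\,\Gamma_{r_u+1}$. Each tail is therefore at most $(1+112AL)\mathsf F$. Rearranging proves the lemma. ∎

### B.7 End of the proof

For the frozen process, the expression noise contributes
$$\mathrm{Av}[\sigma^2\operatorname{tr}G]\le N^{-4}n\,(1+\mathrm{Av}[\delta])\le2N^{-3}.$$
Since $V\le P$, Lemma 2, Theorem 3 and Lemma 4 give
$$\mathrm{Av}[\mathrm{Loss}]\le4(L+1)(1+112AL)\,\mathsf F+N^{-6}+2N^{-3}+P\beta^{-1/5}.$$

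The true process differs from the frozen one only on $\mathcal E$. Selection never raises the loss by more than $\tau+\zeta\le1$, and $\sqrt{\mathrm{Loss}_t}$ is $1$-Lipschitz in $t$. So the square root of the true load at time $j$ is at most $P+j+2\sum_{k\le j}\|t_k\|$. By Cauchy–Schwarz, $\mathcal E$ contributes at most $P4^Ne^{-N^2/4}$ for $j\le2^N$. The additive terms total at most $1/N$, which proves the statement in B.1. ∎

**Remark (sample size) —** Suppose that the initial generators satisfy $b_i(x)^\top Mb_i(x)\le N^2$ on every condition. Before $j^\star$, the loss of the parent and of any mutant on a single condition is then polynomial in $N$. By Hoeffding's inequality, polynomially many conditions per generation make each estimate $\zeta$-accurate with probability $1-e^{-N^2}$. Outside an event of probability $2^{-N}$, the sampled process therefore coincides for $2^N$ generations with a process covered by Theorem 1.

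## C Proof of Theorem 5

Fix $1\le a\le n$. By reversibility and Lemma 7,
$$\mathbb E\,\mathrm{Cov}(t_j\mid\omega_{j-a})=K_0-K_{2a}=\tfrac12\Gamma_{2a}\succeq\tfrac12\Gamma_a.\tag{10}$$
For every integer $p\ge1$, we also have
$$\max_{1\le a\le n}\mathrm{tail}_{(a-1)p}(\Gamma_a)\ge\mathsf F/p.\tag{11}$$
To see this, let $a^*$ attain $\mathsf F$ and take $a=\lceil a^*/p\rceil$. Then $(a-1)p\le a^*-1$ and $\Gamma_{a^*}\preceq p\,\Gamma_a$.

*Part 1.* Let $\Pi$ project onto the orthogonal complement of the $(a-1)p$ proposals made in generations $j-a+1,\dots,j-1$. Then $\Pi f_j=\Pi f_{j-a+1}$.

Condition on all proposals, on $\omega_{j-a}$ and on $f_{j-a+1}$. The conditional law of $t_j$ is its law given $\omega_{j-a}$ alone. Since $\Pi$ is independent of the environment, (10) gives
$$\mathbb E\|f_j-t_j\|^2\ge\mathbb E\|\Pi(f_{j-a+1}-t_j)\|^2\ge\tfrac12\,\mathbb E\operatorname{tr}(\Pi\Gamma_a)\ge\tfrac12\,\mathrm{tail}_{(a-1)p}(\Gamma_a).$$
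Now apply (11).

*Part 2.* Take $a=\lceil n/(2p)\rceil$, so that $\Pi$ has rank at least $n/2$. Averaging over the random rotation replaces $\Gamma_a$ by $(\operatorname{tr}\Gamma_a/n)\,I$ in $\operatorname{tr}(\Pi\Gamma_a)$. The bound becomes $\frac14\operatorname{tr}\Gamma_a$, which is at least $\operatorname{tr}\Gamma_n/(8p)$ by Lemma 7(2).

*Part 3.* Condition on the coins, on $\omega_{j-a}$ and on the genotype at time $j-a+1$. Then $t_j$ is Gaussian with covariance $\frac12\Gamma_{2a}$. Put $p'=\lceil\log_2p\rceil$ and $R=(a-1)p'$. The organism $f_j$ takes at most $2^R$ values.

We use the Gaussian rate–distortion theorem (Cover and Thomas, 2006, Theorem 10.3.3). It implies that an $R$-bit description of a Gaussian vector, whose covariance has eigenvalues $\lambda_i$, has mean squared error at least
$$\min\Big\{\sum_i\lambda_i4^{-R_i}:\ R_i\ge0,\ \sum_iR_i\le R\Big\}.$$
At most $R$ of the $R_i$ exceed $1$. By (10), the error is therefore at least $\frac18\mathrm{tail}_R(\Gamma_a)$. Apply (11) with $p'$ in place of $p$. ∎

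## D Proof of Theorem 6

Let $\Sigma=\sum_k\lambda_km_km_k^\top$. Then $\Gamma_a=2(1-(1-\rho)^a)\Sigma$, and so
$$D_i=d_i\Sigma,\qquad d_i=\frac{2\rho}{\rho+(1-\rho)w_i}.$$
For $i<n$ we have $d_{i+1}-d_i\ge\rho(w_i-w_{i+1})\ge N^{-4}$.

Suppose that $U$ is settled and $\delta\le\nu$. Put $S=U^\top\Sigma U$ and $\eta=N^4\nu=N^{-4}$. By (8), $|S_{ik}|\le\eta$ for $i\ne k$. By (9) with $v=v_i$, we have $(d_i-d_k)(S_{kk}-S_{ii})\ge-\nu$. Hence $S_{ii}\le S_{kk}+\eta$ for $i>k$.

It follows that $S_{kk}$ is within $\eta$ of the $k$-th largest diagonal entry of $S$. By Weyl's inequality, that entry is within $n\eta$ of $\lambda_k$. Therefore
$$\|(\Sigma-\lambda_kI)v_k\|\le2n\eta .$$
For $k\le r$, every other eigenvalue of $\Sigma$ is at distance at least $1/N$ from $\lambda_k$. This gives $\sin\angle(v_k,m_k)\le2nN\eta\le2N^{-2}$. Since $\|b_k-v_k\|\le\delta\le\nu$, we conclude that $\sin\angle(b_k,m_k)\le1/N$.

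By Theorem 3 and Lemma 11, the remaining generations form an expected fraction at most $1/N$ of $J$. ∎
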